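# A fourth-root lower bound for two-stage biomarker combination with and without gold standard

Claude

*Autonomous unpublished manuscript*

## Abstract

Biomarkers are often combined by maximizing the area under the ROC curve (AUC), and a cutoff is then chosen by the Youden index. Sun, Li and Zhou proved that this two-stage method is consistent under a monotone single index model, even with an imperfect reference test. We determine how far that guarantee can be strengthened.

Take $p\ge2$ biomarkers, $n\ge4p$ subjects and a prevalence between $1/4$ and $3/4$. With a gold standard, the worst-case expected loss in Youden index of the unsmoothed method has exact order $(p/n)^{1/4}$. The lower bound holds for every smoothing bandwidth in $[0,1]$. Exact maximization of the empirical Youden index loses only $O\{(p/n)^{1/2}\}$.

When a linear score separates the two groups, errors in the reference are enough to create such a gap. Let the reference be conditionally independent of the biomarkers, with error rates at most $1/2$ whose average $\rho$ lies in $[p/n,1/2)$. The worst-case loss of the unsmoothed method then rises from $O(p\log n/n)$ to exact order $[\min\{1,\rho p/((1-2\rho)^2n)\}]^{1/4}$.

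We also give fixed populations with a step link on which the confidence interval proposed with the method has limiting coverage zero.

**Keywords:** Youden index; AUC; lower bound; single index model; imperfect reference test

## 1 Introduction

A diagnosis usually rests on several measurements, which must be reduced to one score and one cutoff. Linear scores are the common choice. Their coefficients can be fitted by maximizing the AUC, either under normality [1] or through the empirical AUC and its smoothed versions [2,3]. Yin and Tian [4] observed that the score with the best AUC need not be best at the diagnostic threshold, and maximized the Youden index instead.

Under a monotone single index model this conflict disappears, because one score is optimal for both criteria. Sun, Li and Zhou [5] therefore proposed to estimate the coefficients from the AUC and the cutoff from the Youden index. They proved consistency and proposed a confidence interval for the optimal index. They also showed that a conditionally independent imperfect reference leaves both population maximizers unchanged (see also Menon et al. [6]), and concluded that it can be used as if it were a gold standard.

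These results give no rate. The first stage is Han's maximum rank correlation estimator [7]. It is root-$n$ consistent under smoothness conditions and a nonsingular Hessian [8], and Fan et al. [9] extended that theory to growing dimension. Without such conditions, the bounds of Clémençon et al. [10] give an AUC loss of order $(p/n)^{1/2}$. The square-root transfer inequality of Narasimhan and Agarwal [11] converts this into a classification bound of order $(p/n)^{1/4}$.

One might suspect that the fourth root is an artifact of chaining two inequalities. Rankings with equal error rates can have quite different AUCs [12], but this does not show that an estimator will select a bad ranking when the model is correct. Label noise is known to defeat convex surrogates [13], but it does so by moving their population optimum, which does not happen here. We know of no earlier lower bound that settles the question.

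In this article we show that the fourth root is the true worst-case rate of the unsmoothed method, and that no bandwidth in $[0,1]$ improves it. For prevalence in $[1/4,3/4]$ and $n\ge4p$, the bounds match in the sample size, the dimension and the accuracy of the reference. We also derive the limit law of the loss on a family of fixed populations with a step link, and show that the proposed interval fails there.

Section 2 fixes the notation and describes the two methods being compared. Section 3 gives the worst-case rate, the limit law and the consequence for inference. Section 4 isolates the effect of reference errors. Section 5 evaluates one example, and Section 6 discusses the scope of the results. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

Let $T\in\mathbb R^p$, $p\ge2$, be the biomarkers, $D\in\{0,1\}$ the disease status and $R\in\{0,1\}$ the reference result. We observe $(T_i,R_i)$ for $n$ independent subjects from one population. Scores have the form $\omega'T$ with $\omega=(1,\theta)$, where $\theta$ ranges over a compact set $\Theta\subset\mathbb R^{p-1}$ with nonempty interior. The single index model is
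$$\mathbb P(D=1\mid T)=H(\omega_0'T),\qquad H\text{ nondecreasing}.\tag{1}$$
Write $\mathrm{AUC}(\omega)$ for the AUC of $\omega'T$, with ties counted as one half. Put
$$J(\omega,c)=\mathbb P(\omega'T>c\mid D=1)-\mathbb P(\omega'T>c\mid D=0),\qquad J_\omega=\sup_cJ(\omega,c).$$
The optimal Youden index is $J_0=J_{\omega_0}$. We measure a rule by its *regret*,
$$\mathrm{Reg}(\omega,c)=J_0-J(\omega,c)\in[0,2].$$

Let $\mathcal P$ be the class of laws of $(T,D)$ that satisfy (1), have prevalence $\pi\in[1/4,3/4]$, and meet the conditions of Theorem 1 of [5]:

- **(A1)** $\omega_0=(1,\theta_0)$ with $\theta_0$ interior to $\Theta$.
- **(A2)** No proper linear subspace contains the support of $T$, and given the other biomarkers the first has an everywhere positive density.
- **(B)** $J(\omega_0,\cdot)$ has a well-separated maximum at a point $c_0$.

Let $\mathcal P_{\rm sep}\subset\mathcal P$ consist of the *separable* populations, in which $D=\mathbb I(\omega_0'T>c_0)$.

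As in [5], $R$ is independent of $T$ given $D$. Its error rates $e_1=\mathbb P(R=0\mid D=1)$ and $e_0=\mathbb P(R=1\mid D=0)$ are assumed to be at most $1/2$. We set
$$\rho=(e_0+e_1)/2,\qquad \kappa=1-2\rho,$$
and assume $\kappa>0$. A gold standard has $\rho=0$ and $\kappa=1$.

Throughout, $G$ is a standard normal variable independent of everything else, and $\Phi$ is its distribution function. Except in Appendix D, the symbols $b,b_1,b_2,b_3$ and $C$ denote positive absolute constants. The values of $b$ and $C$ may change from line to line.

### 2.2 Existing methods

#### 2.2.1 The two-stage method

Let $g_0(x)=\operatorname{sign}(x)/2$ and $g_h(x)=\Phi(x/h)-1/2$ for $h>0$. Let $n_1$ and $n_0$ be the numbers of positive and negative reference results. The first stage takes a global maximizer $\widehat\omega_h=(1,\widehat\theta_h)$ of
$$\widehat{\mathrm{AUC}}_h(\omega)=\frac12+\frac1{n_1n_0}\sum_{i,j}R_i(1-R_j)\,g_h(\omega'T_i-\omega'T_j).$$
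The second stage takes a maximizer $\widehat c_h$ of $\widehat J(\widehat\omega_h,\cdot)$, where
$$\widehat J(\omega,c)=\frac1{n_1}\sum_iR_i\,\mathbb I(\omega'T_i>c)-\frac1{n_0}\sum_i(1-R_i)\,\mathbb I(\omega'T_i>c).$$
Sun et al. use $h=(n_1n_0)^{-1/10}$. We call the case $h=0$ *unsmoothed*. Ties between maximizers may be broken in any measurable way, and if $n_1n_0=0$ every rule counts as a maximizer.

#### 2.2.2 The direct method

The direct method takes a global maximizer $(\widetilde\omega,\widetilde c)$ of $\widehat J$ over both arguments [4]. It serves as a benchmark. The bounds stated for it below are standard consequences of Vapnik–Chervonenkis theory; compare [14,15].

## 3 Limits of the two-stage method

### 3.1 Worst-case rate

**Theorem 1.** *Let $n\ge4p$ and $\varepsilon=\min\{1,p/(\kappa^2n)\}$.*

*(a) There is a population in $\mathcal P$, depending on $n$, under which the following holds with probability at least $b$. For every $h\in[0,1]$, every first-stage maximizer $\widehat\omega_h$ and every cutoff $c$,*
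$$\mathrm{Reg}(\widehat\omega_h,c)\ge b\,\varepsilon^{1/4}.$$

*(b) For every population in $\mathcal P$, $\ \mathbb E\,\mathrm{Reg}(\widehat\omega_0,\widehat c_0)\le C\varepsilon^{1/4}$.*

*(c) For every population in $\mathcal P$, $\ \mathbb E\,\mathrm{Reg}(\widetilde\omega,\widetilde c)\le C\varepsilon^{1/2}$.*

To guarantee a small expected regret $t$ over $\mathcal P$, the unsmoothed two-stage method therefore needs of order $p/(\kappa^2t^4)$ subjects. Order $p/(\kappa^2t^2)$ suffices for the direct method. Part (a) is simultaneous in $h$ and $c$, so it covers data-driven bandwidths in $[0,1]$ and any replacement for the second stage.

The idea of the construction is as follows. Suppose that a fraction $m$ of subjects lies near the optimal cutoff. Scrambling their order costs order $m$ in Youden index, but only order $\kappa m^2$ in the AUC measured against $R$. Reordering the subjects far from the cutoff costs nothing in the population, and gains order $(p/n)^{1/2}$ in empirical AUC by fitting noise. We arrange that this gain is available only to scores that scramble the borderline group. The first stage accepts the trade until $\kappa m^2$ is comparable to $(p/n)^{1/2}$. The proof is in Appendices B and C.

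### 3.2 Asymptotic properties

Rates arbitrarily close to $n^{-1/4}$ also occur in populations that do not change with $n$. Suppose that $0$ is interior to $\Theta$, and fix $\beta>1$ and $J_0\in(0,1]$. Let $T=(S,Z)$, where $Z\sim N(0,I_{p-1})$ is independent of $S$. Let the density of $S$ and the disease probability be
$$f(s)=a_\beta|s|^{\beta-1}e^{-s^2/2},\qquad \mathbb P(D=1\mid T)=\frac{1-J_0}2+J_0\,\mathbb I(S>0),\tag{2}$$
with $a_\beta=\{2^{\beta/2}\Gamma(\beta/2)\}^{-1}$. There is one informative, bimodal biomarker, and the others are noise.

This population belongs to $\mathcal P$, with $\theta_0=0$, $c_0=0$ and optimal index $J_0$. The single zero of $f$ does not affect (A2), since a density can be changed at one point.

**Theorem 2.** *Fix $p$ and the population (2). Suppose that $e_0=e_1$ and $\gamma:=\kappa J_0<1$. Let $h=h_n\in[0,1]$ be a possibly random bandwidth with $h_n=o_P(n^{-1/(4\beta-2)})$. Put*
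$$\alpha=\frac{\beta}{4\beta-2},\qquad \nu^2=\frac{1-\gamma^2}4\int f^3,\qquad \Lambda=\frac{2J_0a_\beta\,\mathbb E|G|^\beta}{\beta}\left\{\frac{\nu}{\gamma a_\beta^2\Gamma(\beta)}\right\}^{2\alpha}.$$
*Then both*
$$n^\alpha\,\mathrm{Reg}(\widehat\omega_h,\widehat c_h)\qquad\text{and}\qquad n^\alpha\{J_0-\kappa^{-1}\widehat J(\widehat\omega_h,\widehat c_h)\}$$
*converge in distribution to $\Lambda W^{\alpha}$, where $W$ is chi-squared with $p-1$ degrees of freedom.*

The proof is in Appendix D. The bandwidth condition holds for $h=0$, and for the bandwidth of [5] whenever $\beta>7/4$.

As $\beta$ increases from $1$ to $\infty$, the exponent $\alpha$ decreases from $1/2$ to $1/4$. Thus the method converges more slowly when fewer subjects lie near the cutoff. The Hessian of the population AUC vanishes at $\theta_0$, so there is no conflict with [8].

### 3.3 Inference for the Youden index

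The interval $(J_L,J_U)$ of [5] applies an Agresti–Coull adjustment to the estimated index and adds Wilson-type margins. Both endpoints are within $O_P(n^{-1/2})$ of $\widehat J(\widehat\omega_h,\widehat c_h)$. In Theorem 2 we have $\alpha<1/2$, and the limit is positive almost surely. This gives the following result.

**Corollary 1.** *Consider the population (2) with $\beta>7/4$, $J_0<1$, a gold standard and $h=(n_1n_0)^{-1/10}$. At every fixed nominal level, $\mathbb P(J_U<J_0)\to1$. The coverage of the interval therefore tends to zero.*

Changing the cutoff does not help, since it can only lower the empirical index.

**Remark 1.** The examples use step links, but smooth links do not restore a uniform guarantee. Replace $\mathbb I(t>0)$ in the link by $1/(1+e^{-\lambda t})$, and in (2) convolve $f$ with $N(0,\lambda^{-2})$. As $\lambda\to\infty$, the law of $(T,D,R)$ converges in total variation. Hence so does the law of a sample of fixed size, and $J(\omega,c)$ converges uniformly.

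It follows that Theorem 1(a) holds, with a smaller $b$, for a smooth and strictly increasing link. Corollary 1 holds along a sequence of such populations, obtained by letting $\lambda$ grow fast enough with $n$.

## 4 When the reference test makes errors

In Theorem 1 the reference enters only through the effective sample size $\kappa^2n$. For separable populations it changes the exponent.

**Theorem 3.** *For parts (a) and (b), let $\rho n\ge p$ and $\varepsilon_\rho=\min\{1,\rho p/(\kappa^2n)\}$.*

*(a) There is a population in $\mathcal P_{\rm sep}$, depending on $n$, under which the following holds with probability at least $b$. For every $h\in[0,1]$, every first-stage maximizer $\widehat\omega_h$ and every cutoff $c$,*
$$\mathrm{Reg}(\widehat\omega_h,c)\ge b\,\varepsilon_\rho^{1/4}.$$

*(b) For every population in $\mathcal P_{\rm sep}$, $\ \mathbb E\,\mathrm{Reg}(\widehat\omega_0,\widehat c_0)\le C\varepsilon_\rho^{1/4}$.*

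*(c) For every $\rho\in[0,1/2)$, every $n\ge2$ and every population in $\mathcal P_{\rm sep}$,*
$$\mathbb E\,\mathrm{Reg}(\widetilde\omega,\widetilde c)\le \frac{Cp\log n}{\kappa^2n}.$$
*If $\rho=0$, the unsmoothed two-stage method satisfies the same bound.*

The proof is in Appendices B and C. Any fixed positive error rate slows the worst case of the unsmoothed two-stage method from $O(p\log n/n)$ to order $(p/n)^{1/4}$. The bound for the direct method changes only by a constant factor. Even $\rho=p/n$ gives a regret of order at least $(p/n)^{1/2}$, although the example then has only $p$ mislabelled subjects on average.

Part (c) also applies to the population (2). There $R$ is a reference with error rate $(1-\gamma)/2$ for the status $\mathbb I(S>0)$, and regrets for $D$ are $J_0$ times regrets for that status. In the setting of Theorem 2, the direct method therefore has expected regret $O(\log n/n)$.

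## 5 Numerical illustration

For $\beta=3$, the density in (2) is $s^2$ times the standard normal density. Theorem 2 gives
$$n^{3/10}\,\mathrm{Reg}(\widehat\omega_h,\widehat c_h)\xrightarrow{d}\Lambda W^{3/10},\qquad \Lambda\approx0.228\,J_0\left(\frac{1-\gamma^2}{\gamma^2}\right)^{3/10}.$$
Table 1 evaluates this formula at the reference accuracies considered in [5]. Its entries are limiting constants, and no simulation is involved.

**Table 1.** The constant $\Lambda$ for $\beta=3$, by the common sensitivity and specificity of the reference.

| $J_0$ | 1 | 0.95 | 0.90 | 0.85 |
|---|---|---|---|---|
| 0.70 | 0.16 | 0.18 | 0.20 | 0.23 |
| 1 | not applicable | 0.15 | 0.19 | 0.23 |

A similar sensitivity appears in the simulations of Zheng, Li and Yu [16, Table 1], which use two well-separated groups of 300 subjects. Mislabelling 10% of the subjects multiplies the mean squared error of the first AUC-based coefficient by about ten. The factor is about two for their likelihood-based estimators. Their design differs from (2), so this is only a qualitative comparison.

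## 6 Discussion

Under the single index model, the AUC and the Youden index share a population maximizer. We have shown that their empirical maximizers can still have very different accuracy. Over $\mathcal P$, the consistency theorem of [5] can be strengthened to a fourth-root rate for the unsmoothed method, and no further. Its conditions are also insufficient for the accompanying confidence interval.

A simple check removes the worst case. By (C.1) below, any rule whose empirical Youden index is within $(p/n)^{1/2}$ of the maximum satisfies the bound of Theorem 1(c). One can keep the two-stage rule when it passes this check and use the direct rule otherwise.

Our results concern global maximizers and do not address computation. They do not contradict the simulations of [5], which use other populations and a numerically optimized, smoothed competitor. The matching upper bounds are proved only for $h=0$, and the fixed populations of Theorem 2 have a step link. We leave open whether a first stage that weights pairs near the cutoff can avoid the lower bound while remaining easy to compute.

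## References

1. Su JQ, Liu JS. Linear combinations of multiple diagnostic markers. *J Am Stat Assoc.* 1993;88:1350–1355.
2. Pepe MS, Cai T, Longton G. Combining predictors for classification using the area under the receiver operating characteristic curve. *Biometrics.* 2006;62:221–229.
3. Ma S, Huang J. Combining multiple markers for classification using ROC. *Biometrics.* 2007;63:751–757.
4. Yin J, Tian L. Optimal linear combinations of multiple diagnostic biomarkers based on Youden index. *Stat Med.* 2014;33:1426–1440.
5. Sun A, Li Y, Zhou XH. Biomarker combination based on the Youden index with and without gold standard. arXiv:2412.17471; 2024.
6. Menon AK, van Rooyen B, Ong CS, Williamson RC. Learning from corrupted binary labels via class-probability estimation. *ICML*; 2015.
7. Han AK. Non-parametric analysis of a generalized regression model. *J Econometrics.* 1987;35:303–316.
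8. Sherman RP. The limiting distribution of the maximum rank correlation estimator. *Econometrica.* 1993;61:123–137.
9. Fan Y, Han F, Li W, Zhou XH. On rank estimators in increasing dimensions. *J Econometrics.* 2020;214:379–412.
10. Clémençon S, Lugosi G, Vayatis N. Ranking and empirical minimization of U-statistics. *Ann Stat.* 2008;36:844–874.
11. Narasimhan H, Agarwal S. On the relationship between binary classification, bipartite ranking, and binary class probability estimation. *NIPS*; 2013.
12. Cortes C, Mohri M. AUC optimization vs. error rate minimization. *NIPS*; 2003.
13. Long PM, Servedio RA. Random classification noise defeats all convex potential boosters. *Mach Learn.* 2010;78:287–304.
14. Massart P, Nédélec É. Risk bounds for statistical learning. *Ann Stat.* 2006;34:2326–2366.
15. Boucheron S, Bousquet O, Lugosi G. Theory of classification: a survey of some recent advances. *ESAIM Probab Stat.* 2005;9:323–375.
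16. Zheng F, Li P, Yu T. Maximum smoothed likelihood method for the combination of multiple diagnostic tests, with application to the ROC estimation. arXiv:2601.03675; 2026.
17. van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes.* Springer; 1996.
18. Sherman RP. Maximal inequalities for degenerate U-processes with applications to optimization estimators. *Ann Stat.* 1994;22:439–459.

## Appendix A. Auxiliary results

Write $P_n$ for the sample average and $P$ for expectation. For a real variable $V$ attached to each subject, define
$$M_n^V(\omega,h)=\frac1{n^2}\sum_{i,j}V_i\,g_h(\omega'T_i-\omega'T_j),\qquad K_n^V(\omega,c)=\frac1n\sum_i(V_i-\bar V)\,\mathbb I(\omega'T_i>c),$$
$$\Delta(V)=\sup_A\big|(P_n-P)\{V\,\mathbb I(T\in A)\}\big|,$$
where $A$ ranges over open half-spaces.

Since $g_h$ is odd, its sum over all ordered pairs from any set of subjects is zero. We call this property *antisymmetry*. It gives the first of the identities
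$$\widehat{\mathrm{AUC}}_h-\frac12=\frac{M_n^R}{\bar R(1-\bar R)},\qquad \widehat J=\frac{K_n^R}{\bar R(1-\bar R)},$$
and the second is immediate. The two stages therefore maximize $M_n^R$ and $K_n^R$. We shall also use
$$g_0(x)=\tfrac12\{\mathbb I(x>0)-\mathbb I(x<0)\},\qquad g_h(x)=\mathbb E\,g_0(x+hG),\tag{A.1}$$
and the decomposition
$$R=e_0+\kappa D+\xi,\qquad \mathbb E(\xi\mid T,D)=0,\qquad \mathbb E(\xi^2\mid T,D)\le2\rho.\tag{A.2}$$

Half-spaces have VC dimension $p+1$. The next lemma follows from Theorems 2.6.7 and 2.14.1 of [17].

**Lemma 1.** *If $\mathbb EV^2<\infty$, then $\mathbb E\Delta(V)^2\le Cp\,\mathbb EV^2/n$.*

The second lemma is a form of the transfer inequality of [11], which we prove for completeness.

**Lemma 2.** *For any law of $(T,D)$, discrete or not, that satisfies (1) and has $0<\pi<1$,*
$$0\le J_{\omega_0}-J_\omega\le\big[2\{\mathrm{AUC}(\omega_0)-\mathrm{AUC}(\omega)\}\big]^{1/2}.$$

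*Proof.* Let $\mathrm{ROC}_\omega(x)$ be the sensitivity of the randomized threshold test based on $\omega'T$ with false positive rate $x$. Its integral is $\mathrm{AUC}(\omega)$, and $\sup_x\{\mathrm{ROC}_\omega(x)-x\}=J_\omega$. The Neyman–Pearson lemma gives $\mathrm{ROC}_{\omega_0}\ge\mathrm{ROC}_\omega$, which proves the first inequality.

Take $c$ with $t=J(\omega_0,c)-J_\omega>0$, and let $x_0$ be the false positive rate of $(\omega_0,c)$. Then $x_0+t\le1$. For $x\in[x_0,x_0+t]$, monotonicity of the ROC curve gives
$$\mathrm{ROC}_{\omega_0}(x)-\mathrm{ROC}_\omega(x)\ge x_0+J(\omega_0,c)-x-J_\omega=x_0+t-x.$$
The area between the curves is thus at least $t^2/2$. Now take the supremum over $c$. ∎

## Appendix B. Proof of the lower bounds in Theorems 1 and 3

We first prove Theorem 3(a) under the weaker restriction $e_0,e_1\le3/4$, still with $\kappa>0$ and $\rho n\ge p$. Theorem 1(a) will follow from this version. Put
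$$d=p-1,\qquad a=(\rho p/n)^{1/2},\qquad m=b_3\min\{1,(a/\kappa)^{1/2}\}=b_3\varepsilon_\rho^{1/4},$$
where $b_3\le1/2$ is chosen in Step 4.

**Step 1: the population.** Let $B,X,Z,U$ be independent, with
$$\mathbb P(B=0)=m,\quad \mathbb P(B=\pm1)=\tfrac{1-m}2,\quad X\sim N(0,1),\quad Z\sim N(0,I_d),\quad U\sim\mathrm{Unif}(0,1).$$
Subjects with $B=0$ form the *borderline group*, and the others form two *outer groups*. For $\delta\in(0,1)$ set
$$S=\begin{cases}\delta X,&B=0,\\ B/\delta+X,&B\ne0,\end{cases}\qquad D=\mathbb I(S>0),$$
and let $R\ne D$ exactly when $U<e_D$.

Choose a closed ball in $\Theta$ with centre $\theta_0$ and radius $r>0$, and define
$$T=\delta^{-1}(S-\theta_0'Z/r,\ Z/r).$$
With $u=(\theta-\theta_0)/r$ we have $\omega'T=(S+u'Z)/\delta$, and every $u$ with $|u|\le1$ is feasible. The density of $S$ is symmetric and positive. Hence $\pi=1/2$, (A2) holds, and $J(\omega_0,c)$ is strictly increasing for $c<0$ and strictly decreasing for $c>0$. The population lies in $\mathcal P_{\rm sep}$.

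The first stage maximizes
$$M(u,h)=n^{-2}\sum_{i,j}R_i\,g_{\delta h}\{S_i-S_j+u'(Z_i-Z_j)\}.$$

**Step 2: every $u$ with $|u|>\delta$ has regret at least $m/4$.** If $c\ge0$, a borderline subject with $X>0$ and $u'Z/|u|<-X$ is misclassified. This event has probability $m/8$. If $c<0$, the mirror event gives the same bound. Since $\pi=1/2$ and $J_0=1$, the regret is twice the misclassification probability.

It remains to show that, with probability bounded below, no maximizer has $|u|\le\delta$.

**Step 3: the gain from fitting reference errors.** Let
$$D^\circ=\mathbb I(B=1)+\mathbb I(B=0,X>0).$$
Define $R^\circ$ and $\xi^\circ$ from $D^\circ$ and $U$ in the same way that $R$ and $\xi$ are defined from $D$ and $U$. These variables do not depend on $\delta$. Almost surely, they agree with $D,R,\xi$ on the whole sample for all small $\delta$.

For $s\in\{-1,0,1\}$ let
$$\Delta_s=\sup_A\big|P_n[\xi^\circ\,\mathbb I(B=s)\,\mathbb I\{(X,Z)\in A\}]\big|.$$
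Lemma 1, with $(X,Z)$ in place of $T$, gives
$$\mathbb E\Delta_s^2\le Ca^2\,\mathbb P(B=s).\tag{B.1}$$

Let $s^*\in\{-1,1\}$ label an outer group with the larger error rate $e=\max(e_0,e_1)\in[\rho,2\rho]$. Let $F=\{i:B_i=s^*,U_i<e\}$ be its mislabelled members, and put $k=|F|$. If $k\ge1$, define
$$w=k^{-1/2}\sum_{i\in F}Z_i,\qquad u^*=-s^*w/|w|.$$
If $k=0$, put $u^*=0$. Consider
$$Q=n^{-2}\sum_{i,j:\,B_i=B_j\ne0}R_i^\circ\big[g_0\{X_i-X_j+u^{*\prime}(Z_i-Z_j)\}-g_0(X_i-X_j)\big].$$

Within an outer group $R_i^\circ-\xi_i^\circ$ is constant, so antisymmetry lets us replace $R_i^\circ$ by $\xi_i^\circ$. Summing first over $i$ and using (A.1) gives $|Q|\le2(\Delta_{-1}+\Delta_1)$. Therefore
$$\mathbb EQ^2\le Ca^2.\tag{B.2}$$

To compute the mean, use antisymmetry instead to replace $R_i^\circ$ by $R_i^\circ(1-R_j^\circ)$, and condition on all $(B_i,U_i)$. The terms $g_0(X_i-X_j)$ have mean zero by symmetry. So do all terms from the group $-s^*$, whose variables $(X_i,Z_i)$ are independent of $u^*$.

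Each remaining pair consists of one member of $F$ and one correctly labelled member of the group $s^*$. We have $w\sim N(0,I_d)$. For $i\in F$, the vector $Z_i-w/\sqrt k$ is $N\{0,(1-1/k)I_d\}$ and independent of $w$. Given $w$, each remaining pair with $R_i^\circ=1$ and $R_j^\circ=0$ therefore satisfies
$$X_i-X_j+u^{*\prime}(Z_i-Z_j)\sim N\big(|w|/\sqrt k,\ 4-1/k\big).$$
The Paley–Zygmund inequality gives $\mathbb P(|w|^2\ge d/2)\ge1/12$. Also $\Phi(x)-1/2\ge\min(x,1)/3$ for $x\ge0$. The conditional mean of each such term is thus at least
$$\mathbb E\,\Phi\Big(\frac{|w|}{2\sqrt k}\Big)-\frac12\ge b\Big(\frac d{d+k}\Big)^{1/2}.$$

A subject belongs to $F$ with probability $q=(1-m)e/2\in[\rho/4,\rho]$. It is a correctly labelled member of the same group with probability $q'=(1-m)(1-e)/2\ge1/16$. Given one subject of each kind, $k=1+k'$ with $k'\sim\mathrm{Bin}(n-2,q)$. By Jensen's inequality,
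$$\mathbb EQ\ge b\,\frac{n-1}n\,qq'\,\mathbb E\Big(\frac d{p+k'}\Big)^{1/2}\ge b\,\frac{n-1}n\,qq'\Big(\frac d{p+\rho n}\Big)^{1/2}\ge b_1a.$$
The last step uses $p\le\rho n$ and $d\ge p/2$.

Finally, $\mathbb EQ\le b_1a/2+\{\mathbb EQ^2\,\mathbb P(Q>b_1a/2)\}^{1/2}$. Together with (B.2), this gives
$$\mathbb P(Q>b_1a/2)\ge b_2.\tag{B.3}$$
The constants $b_1$ and $b_2$ do not depend on $b_3$.

**Step 4: the contribution of borderline pairs.** Let $M_{\rm bor}(u,h)$ be the part of $M(u,h)$ with $B_i=B_j=0$, and let $N_B$ be the size of the borderline group. In that group $D=D^\circ$ for every $\delta$. By (A.1), (A.2) and antisymmetry, for all $u,h,\delta$,
$$|M_{\rm bor}(u,h)|\le Y:=\frac{\kappa N_B(N_B-1)}{2n^2}+\Delta_0.$$
By (B.1),
$$\mathbb EY\le\kappa m^2/2+Ca\sqrt m\le(b_3^2/2+C\sqrt{b_3})\,a.$$
Choose $b_3$ so small that Markov's inequality gives $\mathbb P(2Y\ge b_1a/2)\le b_2/2$. By (B.3), the event $\mathcal E=\{Q>2Y\}$ has probability at least $b_2/2$. It does not depend on $\delta$.

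**Step 5: choice of $\delta$.** Fix the underlying variables $(B_i,X_i,Z_i,U_i)$ and let $\delta\to0$. Consider a pair $i\ne j$ whose members are not both borderline.

- If $B_i\ne B_j$, then $|S_i-S_j|\to\infty$. The term converges to $R_i^\circ g_0(B_i-B_j)$, uniformly over $|u|\le1$.
- If $B_i=B_j\ne0$, the term converges to $R_i^\circ g_0(X_i-X_j)$, uniformly over $|u|\le\delta$. At $u=u^*$ it converges to $R_i^\circ g_0\{X_i-X_j+u^{*\prime}(Z_i-Z_j)\}$. Both arguments are almost surely nonzero, because $u^*$ is independent of the $X_i$.

All these limits are uniform over $h\in[0,1]$. Hence, almost surely,
$$\liminf_{\delta\to0}\ \inf_{h\in[0,1],\,|u|\le\delta}\{M(u^*,h)-M(u,h)\}\ge Q-2Y.$$
The right side is positive on $\mathcal E$. By Fatou's lemma, there is a deterministic $\delta$ for which the infimum is positive with probability at least $b_2/4$. On that event every maximizer, for every $h\in[0,1]$, has $|u|>\delta$. Step 2 now proves Theorem 3(a).

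**Step 6: proof of Theorem 1(a).** Rename the separable status above $D^*$. Obtain the true status $D$ by reversing $D^*$ independently with probability $1/4$. The link is then $H(t)=1/4+\mathbb I(t>0)/2$, and the population lies in $\mathcal P$. Generate $R$ from $D$ with the given error rates $e_0,e_1\le1/2$.

As a reference for $D^*$, the test $R$ is conditionally independent of $T$ and has error rates
$$e_1^*=\tfrac34e_1+\tfrac14(1-e_0),\qquad e_0^*=\tfrac34e_0+\tfrac14(1-e_1).$$
Both are at most $5/8$. They give $\kappa^*=\kappa/2$ and $\rho^*\ge1/4$, so $\rho^*n\ge p$. Apply Steps 1–5 with these rates, and note that $\rho^*p/(\kappa^{*2}n)\ge p/(\kappa^2n)$. Every Youden index for $D$ is half the corresponding index for $D^*$, so the same is true of regrets. ∎

## Appendix C. Proof of the upper bounds in Theorems 1 and 3

Put $v=\pi(1-\pi)\ge3/16$ and $\Delta=\Delta(1)+\Delta(R)+\Delta(D)$. Lemma 1 gives $\mathbb E\Delta\le C(p/n)^{1/2}$.

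The population covariances corresponding to $K_n^D$ and $K_n^R$ are $vJ$ and $\kappa vJ$. Since $\mathbb R^p$ is an increasing limit of half-spaces, $|\bar V-\mathbb EV|\le\Delta(V)$. Consequently
$$\sup_{\omega,c}|K_n^R-\kappa vJ|\le2\Delta,\qquad \sup_{\omega,c}|K_n^D-vJ|\le2\Delta.\tag{C.1}$$

**Theorem 1(c).** By (C.1), $\mathrm{Reg}(\widetilde\omega,\widetilde c)\le4\Delta/(\kappa v)$. Take expectations and use $\mathrm{Reg}\le2$. The same argument, applied to the second stage, gives
$$0\le J_{\widehat\omega_h}-J(\widehat\omega_h,\widehat c_h)\le4\Delta/(\kappa v).\tag{C.2}$$

**Theorem 1(b).** The statistic $M_n^R(\omega,0)$ is the integral of $r_1g_0(\omega't_1-\omega't_2)$ under $P_n\otimes P_n$. By (A.2) and antisymmetry, the integral under $P\otimes P$ is $\kappa v\{\mathrm{AUC}(\omega)-1/2\}$. Write
$$P_n\otimes P_n-P\otimes P=(P_n-P)\otimes P_n+P\otimes(P_n-P).$$
By (A.1), the two integrals differ by at most $\Delta(R)+\Delta(1)$. Hence $\mathrm{AUC}(\omega_0)-\mathrm{AUC}(\widehat\omega_0)\le2\Delta/(\kappa v)$. Lemma 2 and (C.2) yield
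$$\mathrm{Reg}(\widehat\omega_0,\widehat c_0)\le2\{\Delta/(\kappa v)\}^{1/2}+4\Delta/(\kappa v).$$
Jensen's inequality and $\mathrm{Reg}\le2$ give the claim.

**Theorem 3(b).** We have $M_n^R=\kappa M_n^D+M_n^\xi$ and $|M_n^\xi|\le\Delta(\xi)$. Therefore
$$M_n^D(\omega_0,0)-M_n^D(\widehat\omega_0,0)\le2\Delta(\xi)/\kappa.$$
In a separable population the empirical law of $(T,D)$ itself satisfies (1). Apply Lemma 2 to that law and multiply by $\bar D(1-\bar D)\le1/4$. This gives
$$\sup_cK_n^D(\omega_0,c)-\sup_cK_n^D(\widehat\omega_0,c)\le\{\Delta(\xi)/\kappa\}^{1/2}.$$
The inequality is trivial if $\bar D\in\{0,1\}$.

Lemma 1 and (A.2) give $\mathbb E\Delta(\xi)\le C(\rho p/n)^{1/2}$. With $x=p/(\kappa^2n)$, it follows from (C.1) and (C.2) that
$$\mathbb E\,\mathrm{Reg}(\widehat\omega_0,\widehat c_0)\le C(\rho x)^{1/4}+Cx^{1/2}.$$
We may assume $\rho x<1$. If $\rho\le1/4$, then $x\le4p/n\le4\rho$. If $\rho>1/4$, then $x<4<16\rho$. In both cases $x^{1/2}\le2(\rho x)^{1/4}$, as required.

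**Theorem 3(c).** For a rule $(\omega,c)$, let $y_i=D_i-\mathbb I(\omega'T_i>c)$ and $\mathrm{err}_n=n^{-1}\sum_iy_i^2$. By (A.2),
$$K_n^R(\omega_0,c_0)-K_n^R(\omega,c)\ge\kappa\min(\bar D,1-\bar D)\,\mathrm{err}_n+\frac1n\sum_i\xi_i(y_i-\bar y).$$
Given the $T_i$, there are at most $(n+1)^{p+1}$ possible vectors $y$, by Sauer's lemma. Hoeffding's inequality and a union bound show that, with probability at least $1-1/n$, the last term is at least $-C(\mathrm{err}_n\,p\log n/n)^{1/2}$ for all of them. Also $\min(\bar D,1-\bar D)\ge1/8$ with probability at least $1-2e^{-n/32}$. On these events every direct maximizer has $\mathrm{err}_n\le Cp\log n/(\kappa^2n)$.

The relative VC inequality [15, Theorem 5.1] implies that, with probability at least $1-1/n$, every half-space rule has true misclassification probability at most $2\,\mathrm{err}_n+Cp\log n/n$. The regret is at most four times that probability. The exceptional events contribute $O(1/n)$ to its expectation, which proves the bound.

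If $\rho=0$ and both groups are present, then $\widehat{\mathrm{AUC}}_0(\omega_0)=1$. So $\widehat\omega_0$ separates the sample, and $(\widehat\omega_0,\widehat c_0)$ is itself a direct maximizer. If a group is absent, every rule is a direct maximizer. ∎

## Appendix D. Proof of Theorem 2

We use the Hoeffding decomposition as in Sherman [8], with a population term that is no longer quadratic. Constants may depend on $p,\beta,\gamma$ and $\Theta$. Put
$$r_n=n^{-1/(4\beta-2)},\qquad L=a_\beta^2\Gamma(\beta),\qquad \eta(s)=\mathbb P(R=1\mid S=s)=\frac{1+\gamma\operatorname{sign}s}2.$$
The first stage maximizes $U_n(\theta,h)=nM_n^R(\omega,h)/(n-1)$. This is a U-statistic with kernel
$$\tfrac12(R_1-R_2)\,g_h\{S_1-S_2+\theta'(Z_1-Z_2)\}.$$
Decompose it as
$$U_n(\theta,h)=\mu(\theta,h)+(P_n-P)\tau_{\theta,h}+V_n(\theta,h),$$
where $\mu$ is the mean and $V_n$ is degenerate.

**Step 1: the mean.** Pairs whose values of $S$ have the same sign contribute zero. Using (A.1) for the other pairs gives
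$$\mu(\theta,h)=\gamma\Big\{\tfrac18-\ell\big(\sqrt{2|\theta|^2+h^2}\big)\Big\},\qquad \ell(\sigma)=\tfrac14\,\mathbb P(|S_1|+|S_2|<\sigma G).$$
For $x>0$, Dirichlet's integral gives
$$\mathbb P(|S_1|+|S_2|<x)\le\frac{4a_\beta^2\Gamma(\beta)^2}{\Gamma(2\beta+1)}\,x^{2\beta},$$
and the ratio of the two sides tends to one as $x\downarrow0$. Also $\mathbb E\{\max(G,0)^{2\beta}\}=\Gamma(2\beta+1)/\{2^{\beta+1}\Gamma(\beta+1)\}$. By dominated convergence,
$$\ell(\sigma)\sim\frac L{2\beta}\Big(\frac{\sigma^2}2\Big)^\beta\qquad(\sigma\downarrow0).\tag{D.1}$$
The function $\ell$ is continuous and positive on $(0,\infty)$. Hence $\ell(\sigma)/\sigma^{2\beta}$ lies between two positive constants on every interval $(0,\sigma_0]$.

**Step 2: the degenerate term.** We use the following result [18, Corollary 4 and Lemma 6]: for a bounded Euclidean class of kernels of order two, the supremum of the degenerate parts is $O_P(n^{-1})$. Bounded VC-subgraph classes are Euclidean.

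The kernels $\frac12(r_1-r_2)g_0\{\omega'(t_1-t_2)+x\}$, indexed by $(\omega,x)$, form such a class. By (A.1), $V_n(\theta,h)$ is an average over $x=hG$ of their degenerate parts. Therefore
$$\sup_{\theta,h}|V_n(\theta,h)|=O_P(n^{-1}).\tag{D.2}$$

**Step 3: the linear term.** We have
$$\tau_{\theta,h}(r,s,z)=\mathbb E\,\Psi\{r,s+\theta'(z-Z)+hG\},\qquad \Psi(r,x)=\int\{r-\eta(y)\}\,g_0(x-y)f(y)\,dy.$$
The derivative of $\Psi$ in $x$ is $\psi(r,x)=\{r-\eta(x)\}f(x)$. Since $f(0)=0$, this function is bounded and Hölder continuous of order $\lambda=\min(1,\beta-1)$. The gradient of $\tau$ in $\theta$,
$$\nabla\tau_{\theta,h}(r,s,z)=\mathbb E\big[(z-Z)\,\psi\{r,s+\theta'(z-Z)+hG\}\big],$$
is therefore Hölder of order $\lambda$ in $(\theta,h)$, with constant $C(1+|z|^2)$.

Let $\theta$ range over a ball containing $\Theta$, and $h$ over $[0,1]$. The coordinates of these gradients have polynomial $L_2$ bracketing numbers, so they form Donsker classes [17, Theorems 2.7.11 and 2.5.6]. At the origin $\nabla\tau_{0,0}=z\psi(r,s)$, and the central limit theorem gives
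$$N_n:=\sqrt n(P_n-P)\nabla\tau_{0,0}\xrightarrow{d}N\sim N(0,\nu^2I_{p-1}).$$
Integrating the gradient along the segment from $0$ to $\theta$ gives
$$(P_n-P)(\tau_{\theta,h}-\tau_{0,h})=n^{-1/2}\theta'\{N_n+\zeta_n(\theta,h)\}.\tag{D.3}$$
Here $\sup|\zeta_n|=O_P(1)$. By asymptotic equicontinuity, $\zeta_n=o_P(1)$ uniformly over $|\theta|+h\le\delta_n$, for any sequence $\delta_n\to0$.

**Step 4: the coefficients.** Note that $r_n^{2\beta}=r_nn^{-1/2}$, and that $n^{-1}=o(r_n^{2\beta})$ because $\beta>1$. Put $\widehat t=\widehat\theta_h/r_n$. The bounds above are uniform in $h$, so they apply to the random bandwidth $h=o_P(r_n)$.

The inequality $U_n(\widehat\theta_h,h)\ge U_n(0,h)$ and Steps 1–3 give
$$b\,|\widehat t|^{2\beta}\le O_P(1)(1+|\widehat t|).$$
Hence $\widehat t=O_P(1)$. By (D.1)–(D.3), uniformly for $t$ in compact sets,
$$r_n^{-2\beta}\{U_n(r_nt,h)-U_n(0,h)\}=t'N_n-\frac{\gamma L}{2\beta}|t|^{2\beta}+o_P(1).$$
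The limiting function has a unique maximizer, of length $\{|N|/(\gamma L)\}^{1/(2\beta-1)}$. Since $0$ is interior to $\Theta$, the argmax theorem [17, Theorem 3.2.2] yields
$$n^\alpha|\widehat\theta_h|^\beta=|\widehat t|^\beta\xrightarrow{d}\Big(\frac{\nu}{\gamma L}\Big)^{2\alpha}W^\alpha,\qquad W=|N|^2/\nu^2.\tag{D.4}$$

**Step 5: the Youden index.** The pair $(S,\omega'T)$ has the law of $(S,S+|\theta|G)$. Since $f$ is symmetric, the conditional probability of $S>0$ given the score exceeds $1/2$ exactly when the score is positive. The best cutoff is therefore zero, and
$$J_0-J_\omega=2J_0\,\mathbb P(|S|<|\theta|G)\sim\frac{2J_0a_\beta\,\mathbb E|G|^\beta}\beta\,|\theta|^\beta\qquad(\theta\to0).$$
With (D.4), this shows that $n^\alpha(J_0-J_{\widehat\omega_h})\xrightarrow{d}\Lambda W^\alpha$.

By (C.2), $J(\widehat\omega_h,\widehat c_h)=J_{\widehat\omega_h}+O_P(n^{-1/2})$. Since $v=1/4$ and $\bar R=1/2+O_P(n^{-1/2})$, (C.1) also gives $\sup_{\omega,c}|\widehat J-\kappa J|=O_P(n^{-1/2})$. Both errors are $o_P(n^{-\alpha})$ because $\alpha<1/2$. This proves both limits. ∎
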